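# EXECUTION TIME AND OPTIMAL ROBIN PARAMETERS OF ASYNCHRONOUS OPTIMIZED SCHWARZ METHODS WITH CROSS POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The execution time of asynchronous optimized Schwarz methods on unequal processors, measured by the time integral of the error, is determined up to constant factors. The setting is a finite element discretization of a diffusion problem in two or three dimensions, with mesh size $h$ and a regular nonoverlapping decomposition into subdomains of size $H$, with cross points. Two relaxed iterations are treated: the standard one with relaxation $1/2$ and exponentially distributed cycle times, and a time-weighted variant for arbitrary cycle times and latencies below known local bounds. Both converge geometrically for all positive Robin parameters, and matching upper and lower bounds on the time are proved for all parameters up to order $1/h$. The optimal order is attained when the parameter of each interface is proportional to its delay. The time is then at most of order $(hH)^{-1/2}$ times the cubic mean of the delays. The synchronous iteration needs at least order $(hH)^{-1/2}$ times the largest delay, whatever its parameters. With a coarse space, the bound is independent of the number of subdomains, and the delay of the coarse solver enters additively.

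**Key words.** asynchronous iterations, optimized Schwarz methods, cross points, Robin parameter, execution time

**AMS subject classifications.** 65F10, 65N55, 65Y05

## 1. Introduction

An iterative solver is run asynchronously in order to save time when the processors are not equally fast. Each processor starts a new cycle as soon as it has finished the previous one, using the data that have reached it; see [4, 11]. Optimized Schwarz (OS) methods [12, 19] exchange Robin data between subdomains, and they are fast when the Robin parameter $\alpha$ is well chosen. Combining the two ideas raises three questions. Does the iteration converge when there are many subdomains and cross points? How should $\alpha$ be chosen? Is the result really faster than the synchronous method?

For decompositions into strips, asynchronous convergence is proved in [8, 21]. Garay, Magoulès, and Szyld [14] consider overlapping rectangles with cross points. Their theorems have spectral hypotheses that are checked numerically, and in the asynchronous case the check succeeds only for $2\times2$ subdomains. For $p\times p$ subdomains of side $H$, they fit the law $\alpha H\approx 8.9\,p^{-1.08}$ to the best synchronous parameter. Their experiments use unstructured partitions whose subdomains share one layer of nodes. There the asynchronous runs are about twice as fast, an observation that their theory does not address.

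We answer the three questions for finite element discretizations on such nonoverlapping partitions, under the regularity assumptions of Section 2. Each interface $e$ has a parameter $\alpha_e$ and a delay $\tau_e$, which accounts for the two adjacent processors and the link between them. We study two iterations. Method A is the standard asynchronous OS iteration with relaxation $1/2$, under exponentially distributed cycle times. Method B weights each update by the time elapsed since the previous one, and it allows arbitrary timing within known local bounds. Our results are as follows.

1. Both methods converge geometrically for all positive parameters and any number of subdomains (Theorem 5.1). This part holds for general symmetric positive definite problems and uses no maximum principle.

2. If $\alpha_e=O(1/h)$, then the execution time, defined as the time integral of the relative error, is bounded above and below by constant multiples of
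$$\max\Big\{\max_{v}\frac{\sum_e\tau_e\alpha_e\|v\|^2_{L^2(\Gamma_e)}}{a(v,v)},\ \max_e\frac{\tau_e}{\alpha_e h}\Big\},$$
where $v$ ranges over the finite element space and $a$ is the energy form (Theorem 6.1).

3. This expression is minimized by taking $\alpha_e$ proportional to $\tau_e$. The time is then governed by a mean of the delays, whereas the synchronous time is governed by their maximum (Theorem 7.1). For instance, in three dimensions, one of $N$ processors may be $N^{1/3}$ times slower than the others without changing the order of the asynchronous time. This gain is lost if the parameter for equal delays is reused.

4. With a coarse space, the time scale is $O(\tau_f\sqrt{H/h}+\tau_c)$, where $\tau_f$ and $\tau_c$ bound the fine and coarse delays (Theorem 8.1).

The upper bounds need relaxation. We prove nothing about overlapping subdomains, and for the unrelaxed iteration we prove only the lower bound.

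Several ideas come from earlier work. The energy identity for Robin data goes back to Lions [19]; see [5] for relaxation, [13, 22] for cross points, and [20, 23] for synchronous rates of square-root type in $h$. That such data tolerate constant delays is known in control theory [1]. The closest solver is that of Wei and Yang [26], who couple subdomains by transmission lines with constant delays in continuous time. They state convergence for all positive impedances, but give no rate. Convergence of nonexpansive splittings under random updates is studied in [2, 6], and step sizes that compensate for uneven update rates appear in [27].

Hannah and Yin [16] compare the throughput of synchronous and asynchronous methods. For decentralized optimization, Even, Hendrikx, and Massoulié [10] prove a rate that depends on local delays, and they use time stamps to turn delay bounds into constant delays, as we do. Their time is the inverse spectral gap of a weighted graph Laplacian, which is of order $p^2$ on a $p\times p$ grid with equal delays. Ours is of order $p$ for fixed $H/h$. The accelerated gossip method of [9] assumes instantaneous pairwise updates. To our knowledge, neither the order of the execution time of an asynchronous OS method with cross points nor the dependence of its optimal parameters on the machine has been determined before.

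Sections 2–4 set up the problem and the methods, and Sections 5–8 contain the theorems. The more technical proofs are in the appendices.

## 2. Formulation of the problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a Lipschitz polygon or polyhedron of diameter one. We consider
$$-\nabla\cdot(k\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{2.1}$$
where $k$ is symmetric, bounded, and uniformly positive definite. Let $V_h\subset H_0^1(\Omega)$ be the piecewise linear space on a shape-regular, quasi-uniform simplicial mesh of size $h$.

The mesh is partitioned into connected subdomains $\Omega_1,\dots,\Omega_N$ of diameter at most $H$, where $H$ is at most a quarter of the inradius of $\Omega$. We write $i\sim j$ if $\Omega_i$ and $\Omega_j$ share an element face. For $e=\{i,j\}$, the interface $\Gamma_e$ is the union of the shared faces. The symbol $\|\cdot\|_S$ denotes the $L^2(S)$ norm. Sections 6–8 use two assumptions.

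**(G1)** $|\Omega_i|\ge cH^d$, $|\Gamma_e|\ge cH^{d-1}$, and $\|v\|^2_{\partial\Omega_i}\le C(H^{-1}\|v\|^2_{\Omega_i}+H\|\nabla v\|^2_{\Omega_i})$ for $v\in H^1(\Omega_i)$.

**(G2)** Each $\Gamma_e$ contains a mesh edge whose endpoints lie neither on $\partial\Omega$ nor in the closure of a third subdomain.

The positive constants $c,C$ depend only on $\Omega$, the bounds on $k$, the mesh regularity, and the constants in (G1). They never depend on $h$, $H$, the Robin parameters, or the delays.

The convergence proof uses only the following structure. The processors are the nodes of a finite connected graph. Node $i$ has a finite-dimensional real space $V_i$, a symmetric positive semidefinite form $a_i$, and a functional $f_i$. Each edge $e=\{i,j\}$ has a Euclidean space $W_e$ and linear maps $B_{ij}:V_i\to W_e$ and $B_{ji}:V_j\to W_e$. We assume that $a_i(v,v)+\sum_{j\sim i}|B_{ij}v|^2>0$ for $v\neq0$.

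Put $V=\prod V_i$, $a=\sum a_i$, $f=\sum f_i$, and $\|v\|_a^2=a(v,v)$. Let $X$ be the Euclidean space of families $x=(x_{ij})$, with $x_{ij}\in W_{\{i,j\}}$ for each ordered pair of neighbors. For $i<j$, write $x_e^\pm=x_{ij}\pm x_{ji}$, so that
$$(x,y)=\tfrac12(x^+,y^+)+\tfrac12(x^-,y^-).$$
For $v\in V$, define $(Bv)_{ij}=B_{ij}v_i$, the jump $[v]=(Bv)^-$, and the average $\{v\}=\frac12(Bv)^+$. Let $\hat V=\{v:[v]=0\}$ and $\hat V_0=\{v\in\hat V:\|v\|_a=0\}$. We seek $u^*\in\hat V$ with
$$a(u^*,v)=f(v)\qquad\text{for all }v\in\hat V,\tag{2.2}$$
and we assume that a solution exists.

The datum $x_{ij}$ travels from $i$ to $j$. Given its incoming data, processor $i$ computes $u_i=u_i(x)$ from
$$a_i(u_i,v)+\sum_{j\sim i}(B_{ij}u_i,B_{ij}v)=f_i(v)+\sum_{j\sim i}(x_{ji},B_{ij}v),\qquad v\in V_i,\tag{2.3}$$
and produces the outgoing data $F_{ij}(x)=2B_{ij}u_i-x_{ji}$. The synchronous OS iteration with relaxation $\theta\in(0,1]$ is
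$$x^{n+1}=x^n+\theta\rho(x^n),\qquad \rho(x)=F(x)-x.\tag{2.4}$$

For (2.1), $V_i$ and $W_e$ are the restrictions of $V_h$ to $\Omega_i$ and $\Gamma_e$, and $B_{ij}$ is the trace. The forms are $a_i(u,v)=\int_{\Omega_i}k\nabla u\cdot\nabla v$, and $W_e$ has the inner product $\alpha_e\int_{\Gamma_e}uv$. Then (2.3) is the Robin problem with data $\alpha_ex_{ji}$. Moreover, $\hat V=V_h$ and $\hat V_0=0$.

## 3. Recasting the OS iteration as a damped wave

We have $\rho_{ij}=2B_{ij}u_i-x_e^+$. Together with (2.3), this gives
$$\rho^+=4\{u\}-2x^+,\qquad\rho^-=2[u],\tag{3.1}$$
$$a(u,v)-f(v)=-\tfrac12(x^-,[v])-\tfrac12(\rho,Bv),\qquad v\in V.\tag{3.2}$$
Hence every fixed point of $F$ yields a solution of (2.2). Conversely, $a(u^*,\cdot)-f$ vanishes on $\hat V$, so it equals $-\frac12(\mu,[\cdot])$ for some $\mu$. Then $x^+=2\{u^*\}$, $x^-=\mu$ defines a fixed point. We denote the set of fixed points by $\mathcal F$. In the presence of cross points it generally has more than one element.

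In the rest of this section we consider errors, that is, $f=0$. Testing (2.3) with $u_i$ gives
$$\sum_{j\sim i}|x_{ji}|^2-\sum_{j\sim i}|F_{ij}(x)|^2=4a_i(u_i,u_i),\tag{3.3}$$
and (3.2) gives
$$(\rho^+,\{v\})=-2a(u,v),\qquad v\in\hat V.\tag{3.4}$$
The fixed points now form the subspace $Z$ of those $z$ for which $z^+$ is the average of an element of $\hat V_0$ and $z^-\perp[V]$. Therefore
$$Z^\perp=\big\{P\in X:\ P^-\in[V],\ \ (P^+,\{v\})=0\text{ for all }v\in\hat V_0\big\}.\tag{3.5}$$
By (3.1) and (3.4), $\rho(x)\in Z^\perp$ for every $x$.

Let delays $\tau_e>0$ be given, and put $\tau_{\max}=\max\tau_e$. We write $|\cdot|_\tau$ and $|\cdot|_{1/\tau}$ for the norms in which the squared components on the edge $e$ are weighted by $\tau_e$ and $1/\tau_e$. A number $T\ge\tau_{\max}$ is an *admissible time scale* if the following hold.

**(T1)** For each $v\in\hat V$ there is $v'\in v+\hat V_0$ with $|\{v'\}|_\tau^2\le T\|v\|_a^2$.

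**(T2)** For each $v\in V$ there is $v'\in V$ with $[v']=[v]$ and $\|v'\|_a^2+|Bv'|^2\le T\,|[v]|^2_{1/\tau}$.

Since the spaces are finite-dimensional, such a $T$ always exists.

By (3.3), the subdomains dissipate only gradients, and this alone gives no useful rate. As for a damped wave equation, we add to the energy a cross term between potential and flux; cf. [18, 25]. The next lemma constructs such a term. Its proof is in Appendix A. We abbreviate
$$\Delta^2=4\|u(x)\|_a^2+|\rho(x)|^2.$$

**LEMMA 3.1.** *Let $T$ be admissible. There is a symmetric bilinear form $b$ on $Z^\perp$ such that, for all $P\in Z^\perp$ and $x\in X$,*
$$|b(P,P)|\le T|P|^2_{1/\tau},\qquad\big|(P,x)-2b(P,\rho(x))\big|\le2\sqrt T\,|P|_{1/\tau}\,\Delta.$$

We shall describe the data stored on the link $(i,j)$ by a finitely supported positive measure $\nu_{ij}$ on $W_e$. Define
$$E=\sum_{(i,j)}\int|z|^2d\nu_{ij},\qquad P_{ij}=\int z\,d\nu_{ij},\qquad S=\sum_{(i,j)}\int|z-x_{ij}|^2d\nu_{ij}.\tag{3.6}$$

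**COROLLARY 3.2.** *If each $\nu_{ij}$ has mass at most $3\tau_e$ and $P\in Z^\perp$, then*
$$|b(P,P)|\le3TE,\qquad E\le4b(P,\rho(x))+24T\Delta^2+2S.\tag{3.7}$$

*Proof.* The Cauchy–Schwarz inequality gives $|P|_{1/\tau}^2\le3E$ and $E-(P,x)\le\sqrt{ES}\le E/4+S$. By Lemma 3.1,
$$(P,x)\le2b(P,\rho)+2\sqrt{3TE}\,\Delta\le2b(P,\rho)+E/4+12T\Delta^2.$$
Adding the last two estimates proves the claim. ∎

## 4. Asynchronous optimized Schwarz methods

Each processor runs consecutive cycles. In a cycle it solves (2.3) with the data that it holds at the start of that cycle. We write $x(t)$ for the data in use at time $t$, put $u(t)=u(x(t))$, and denote the initial data by $x^0$.

**Method A.** Let $y_{ij}$ be the last value published by $i$ for $j$. Initially $y=x=x^0$. At the end of a cycle, processor $i$ performs
$$y_{ij}\leftarrow y_{ij}+\theta\big(F_{ij}(x)-y_{ij}\big),\qquad x_{ji}\leftarrow y_{ji}\qquad(j\sim i).\tag{4.1}$$
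This is the classical asynchronous iteration [11] for the map (2.4). We assume that all cycle times, including communication, are independent, and that those of processor $i$ are exponentially distributed with mean $m_i$. We put $\tau_e=\max(m_i,m_j)$.

**Method B.** Here the numbers $\tau_e>0$ are part of the algorithm. Processor $j$ labels its $n$th cycle by an interval $[t_j^n,t_j^{n+1})$, where $t_j^0=0$. It sends its unrelaxed outgoing data together with this interval. The incoming data $x_{ij}(t)=x_{ij}^n$ and the outgoing data $F_{ji}(t)=F_{ji}(x(t))$ are constant on the interval. For $t<0$ we put $F_{ij}(t)=x_{ij}^0$. At the end of the cycle, processor $j$ performs
$$x_{ij}^{n+1}=x_{ij}^n+\frac1{2\tau_e}\int_{t_j^n}^{t_j^{n+1}}\big(F_{ij}(s-\tau_e)-x_{ij}^n\big)\,ds\qquad(i\sim j).\tag{4.2}$$
Thus it relaxes toward a weighted average of messages already received, by an amount proportional to the length of the cycle. The time stamp is
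$$t_j^{n+1}=\min\Big\{\text{clock reading},\ \ \min_{i\sim j}\big(t_j^n+\tau_{\{i,j\}}\big),\ \ \min_{i\sim j}\big(\kappa_{ij}+\tau_{\{i,j\}}\big)\Big\}.\tag{4.3}$$
Here $[0,\kappa_{ij})$ is the largest initial interval covered by the messages that have arrived from $i$. The last term ensures that (4.2) can be evaluated. It is the look-ahead rule of conservative distributed simulation [3]. Since Method B uses a clock and past messages, it lies outside the model of [4], and the necessary condition proved there does not apply to it.

**PROPOSITION 4.1.** *Suppose that each processor completes infinitely many cycles, finitely many in any bounded time, and that every message eventually arrives.*

*(i) If the clocks are nonnegative, nondecreasing, and unbounded, then the stamps of each processor are nondecreasing and tend to infinity.*

*(ii) Suppose that all clocks show the time since the start, that cycles of processor $i$ last at most $m_i$, and that messages on $e$ take at most $\ell_e$. If $\tau_e\ge\max(m_i,m_j)+\ell_e$ for all $e=\{i,j\}$, then every stamp equals the clock reading.*

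*Proof.* (i) By induction, each term in (4.3) is at least $t_j^n$. Suppose that the smallest limit $t^*$ of the stamp sequences is finite and belongs to $j$. Then each $\kappa_{ij}$ has a limit that is at least $t^*$. All terms in (4.3) therefore eventually exceed $t^*$, a contradiction.

(ii) Argue by induction over the ends of cycles. If a cycle of $j$ ends at time $t$, then $t\le t_j^n+m_j$. All messages sent by $i$ before $t-\ell_e$ have arrived, so $\kappa_{ij}\ge t-\ell_e-m_i\ge t-\tau_e$. Hence the clock reading is the smallest term in (4.3). ∎

In case (ii), no processor is ever held back, and $t$ is wall-clock time. If the bounds are violated, then the stamps fall behind the clock and some cycles may have no effect. Convergence is preserved, but the rates below then refer to the stamps.

## 5. Convergence proof of the asynchronous OS methods

Let $\underline\tau=\min m_i$ for Method A and $\underline\tau=\min\tau_e$ for Method B. The expectation $\mathbb E$ can be ignored for Method B.

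**THEOREM 5.1.** *Consider Method A with $\theta=1/2$, or Method B with any nondecreasing stamps that satisfy (4.3) and tend to infinity. Let $T$ be admissible, let $d_0=\min_{x^*\in\mathcal F}|x^0-x^*|_\tau$, and let $K=816$. Then, for all $t\ge0$,*
$$\mathbb E\int_t^\infty\|u(s)-u^*\|_a^2\,ds\le3d_0^2\,e^{-t/(KT)},\qquad\mathbb E\operatorname{dist}(x(t),\mathcal F)^2\le\frac{9d_0^2}{\underline\tau}\,e^{-t/(KT)}.$$

*Proof.* Subtract a fixed point at which $d_0$ is attained. Then $f=0$, $u^*=0$, $|x^0|_\tau=d_0$, and $\tau x^0\in Z^\perp$. It suffices to find a nonincreasing function $\bar E$ with $\bar E(0)\le3d_0^2$ and
$$4\,\mathbb E\int_t^\infty\|u\|_a^2\le\bar E(t),\qquad\underline\tau\,\mathbb E\operatorname{dist}(x(t),Z)^2\le\bar E(t),\qquad\int_t^\infty\bar E\le KT\,\bar E(t).\tag{5.1}$$
Indeed, the last inequality implies $\int_t^\infty\bar E\le KT\bar E(0)e^{-t/(KT)}$. Monotonicity then gives $\bar E(t)\le\bar E(0)e^{1-t/(KT)}$; cf. [18]. Method A is treated in Appendix B. We treat Method B here.

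*The energy.* Fix a link $(i,j)$ and omit its indices. Let $t'=t'(t)$ be the latest stamp of $j$ that does not exceed $t$, so that $0\le t-t'\le\tau$. Let $\nu$ consist of two parts: an atom of mass $2\tau-(t-t')$ at $x(t)$, and the image under $F(\cdot)$ of Lebesgue measure on $[t'-\tau,t)$. Its total mass is $3\tau$, and the atom has mass at least $\tau$. Define $E,P,S$ by (3.6). Then $E(0)=3d_0^2$ and $E(t)\ge|x(t)|_\tau^2$.

Between stamps, $P'=\rho$, and $E'=-4\|u\|_a^2$ by (3.3). At the next stamp $t''$ of $j$, the update (4.2) replaces a part of $\nu$ of mass $2\tau$ by its mean. Thus $P$ is continuous. With $r(s)=F(s-\tau)-x(s)$, the energy drops by
$$\int_{t'}^{t''}|r|^2-\frac1{2\tau}\Big|\int_{t'}^{t''}r\Big|^2\ge\frac12\int_{t'}^{t''}|r|^2.$$
Consequently, $E$ is nonincreasing and
$$4\int_t^\infty\|u\|_a^2+\tfrac12R(t)\le E(t),\qquad R(t)=\sum_{(i,j)}\int_{t'(t)}^\infty|r_{ij}|^2.\tag{5.2}$$
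Since $P(0)=3\tau x^0$ and $\rho$ lie in $Z^\perp$, so does $P(t)$.

*The terms $S$ and $\rho$.* On a given link, put $J(t)=\int_{t'}^{t+\tau}|r|^2$. The interval of integration has length at most $2\tau$. For $s$ in this interval, (4.2) gives $|x(s)-x(t)|^2\le J(t)/(2\tau)$. Since $F(s-\tau)-x(t)=r(s)+x(s)-x(t)$, we obtain
$$\int|z-x(t)|^2d\nu=\int_{t'}^{t+\tau}|F(s-\tau)-x(t)|^2ds\le4J(t),$$
$$|\rho(t)|^2\le2|r(t+\tau)|^2+J(t)/\tau.$$
Fubini's theorem gives $\int_t^\infty J\le2\tau\int_{t'(t)}^\infty|r|^2$. Summing over the links yields $\int_t^\infty|\rho|^2\le4R(t)$ and $\int_t^\infty S\le8TR(t)$. By (5.2),
$$\int_t^\infty\Delta^2\le8E(t),\qquad\int_t^\infty S\le16TE(t).$$

*Conclusion.* We integrate (3.7), using $4b(P,\rho)=2\frac{d}{dt}b(P,P)$ and $|b(P,P)|\le3TE$. This gives
$$\int_t^\infty E\le(12+192+32)\,TE(t)\le KTE(t).$$
Hence (5.1) holds with $\bar E=E$. ∎

We have not tried to optimize $K$. Together with Proposition 4.1(i), the theorem shows that Method B also converges under unbounded delays.

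## 6. Execution time

We return to (2.1). Consider initial data of the form
$$(x^0-x^*)_e^+=2w|_{\Gamma_e},\qquad(x^0-x^*)^-_e=2\sigma_e/\alpha_e,\tag{6.1}$$
where $x^*\in\mathcal F$, $w\in V_h$, and $\sigma_e\in W_e$. These are the Robin data formed from a guess for the solution and a guess for its interface fluxes, with errors $w$ and $\sigma$. The choice $x^0=0$ is included. We measure the initial error by
$$\varepsilon^2=\|w\|_a^2+h\sum_e\|\sigma_e\|^2_{\Gamma_e},$$
and we define the *execution time* by
$$\mathcal T(\alpha)=\sup_{(w,\sigma)\ne0}\ \frac1\varepsilon\,\mathbb E\int_0^\infty\|u(t)-u^*\|_a\,dt.$$
Neither of the two error norms involves the parameters or the delays. An error equal to $\varepsilon e^{-t/T}$ would give the value $T$. For the synchronous iteration (2.4), we let each step last $\tau_{\max}$.

For positive weights $\omega=(\omega_e)$, let
$$\Lambda(\omega)=\max_{0\ne v\in V_h}\frac{\sum_e\omega_e\|v\|_{\Gamma_e}^2}{\|v\|_a^2},\qquad\Theta(\alpha)=\max\Big\{\Lambda(\tau\alpha),\ \max_e\frac{\tau_e}{\alpha_eh}\Big\},$$
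where products of weights are taken componentwise.

**THEOREM 6.1.** *Assume (G1) and (G2). For the two methods of Theorem 5.1 and all positive parameters, $T=C(1+h\max_e\alpha_e)\,\Theta(\alpha)$ is admissible, and*
$$c\,\Theta(\alpha)\le\mathcal T(\alpha)\le C\big(1+h\max_e\alpha_e\big)\,\Theta(\alpha).\tag{6.2}$$
*The lower bound also holds for Method A with any $\theta\in(0,1]$. It holds for the synchronous iteration with any $\theta\in(0,1]$ when all $\tau_e$ in $\Theta$ are replaced by $\tau_{\max}$.*

*Proof.* We use the finite element estimates of Lemma C.1.

*Upper bound.* Condition (T1) holds with the constant $\Lambda(\tau\alpha)$. By Lemma C.1(a), condition (T2) holds with the constant $C(1+h\max\alpha_e)\max_e\tau_e/(\alpha_eh)$. Also, $\tau_e\le h\alpha_e\Theta$. Thus the stated $T$ is admissible. For the data (6.1),
$$d_0^2\le2\sum_e\tau_e\big(\alpha_e\|w\|_{\Gamma_e}^2+\alpha_e^{-1}\|\sigma_e\|^2_{\Gamma_e}\big)\le2\Theta\varepsilon^2.\tag{6.3}$$
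Apply the Cauchy–Schwarz inequality and Theorem 5.1 on consecutive time intervals of length $KT$. Summing gives $\mathbb E\int_0^\infty\|u-u^*\|_a\le C\sqrt T\,d_0\le CT\varepsilon$.

*Lower bound.* Take $f=0$ and $x^*=0$. By (3.1) and (3.4), for every $x$,
$$(\rho(x),x^0)=-2a(u(x),w)+2\sum_e\int_{\Gamma_e}\sigma_e\,[u(x)]_e.$$
We make one of two choices. In the first, $\sigma=0$ and $w$ is a maximizer for $\Lambda(\tau\alpha)$. In the second, $w=0$ and $\sigma$ is the function of Lemma C.1(b) on an interface that maximizes $\tau_e/\alpha_e$. In both cases,
$$|(\rho(x),x^0)|\le C\varepsilon\|u(x)\|_a,\tag{6.4}$$
and for one of the two choices $|x^0|_\tau^2=2\Theta\varepsilon^2$.

Each method has a quantity $P$ with $P(0)=Mx^0$, where $M$ is diagonal and $M_{ij}\ge\tau_e$, whose expectation changes at the rate $\mathbb E\rho$:

- For Method B, it is the $P$ of Section 5, and $M_{ij}=3\tau_e$.
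- For Method A, $P_{ij}=\theta^{-1}m_iy_{ij}+m_jx_{ij}$, and $M_{ij}=\theta^{-1}m_i+m_j$.
- For the synchronous iteration, $P=\theta^{-1}\tau_{\max}x$, considered at the ends of the steps.

We claim that $Mx^0\in Z^\perp$, which by (3.5) means $(Mx^0)^-\in[V]$. For the second choice, $(Mx^0)^-$ is a multiple of $\sigma\in[V]$. For the first choice it vanishes, except for Method A, where it is the jump of the function with components $(\theta^{-1}-1)m_iw|_{\Omega_i}$. This proves the claim.

It follows that the time averages of $\mathbb EP$ tend to zero. For Method B, this was shown in Section 5. For the synchronous iteration, it is the mean ergodic theorem for the map (2.4), which is nonexpansive by (3.3). For Method A, the expectations $\bar x,\bar y$ satisfy
$$\theta^{-1}m_i\bar y_{ij}'=F_{ij}(\bar x)-\bar y_{ij},\qquad m_j\bar x_{ij}'=\bar y_{ij}-\bar x_{ij}.$$
By (3.3), this flow does not increase $\sum(\theta^{-1}m_i|\bar y_{ij}|^2+m_j|\bar x_{ij}|^2)$. Its equilibria are the states $\bar x=\bar y\in Z$, and the initial state is orthogonal to them in this norm. So the mean ergodic theorem applies again.

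By (6.4), we have $(P(0)-\mathbb EP(t),x^0)\le C\varepsilon\,\mathbb E\int_0^\infty\|u\|_a$ for every $t$. Averaging over $t$ yields
$$2\Theta\varepsilon^2=|x^0|_\tau^2\le(Mx^0,x^0)\le C\varepsilon\,\mathbb E\int_0^\infty\|u\|_a\,dt.\qquad∎$$

By (6.3) and Theorem 5.1, the same time scale also controls the geometric decay:
$$\frac1T\,\mathbb E\int_t^\infty\|u-u^*\|_a^2\le C\varepsilon^2e^{-t/(KT)}.$$
The lower bound shows that, for $\alpha_e=O(1/h)$, omitting the relaxation cannot improve the order of the execution time.

## 7. Optimal Robin parameters

Let $\langle\omega\rangle_q$ denote the power mean of order $q$ of the numbers $\omega_e$ over all interfaces. Let $\delta_e=\operatorname{dist}(\Gamma_e,\partial\Omega)$. We write $\asymp$ for two-sided bounds with constants $c,C$.

**THEOREM 7.1.** *Assume (G1) and (G2). Statements (i)–(iii) refer to either method of Theorem 5.1.*

*(i) Let $T_*=(\Lambda(\tau^2)/h)^{1/2}$. The infimum of $\mathcal T(\alpha)$ over all positive interface parameters is $\asymp T_*$, and this order is attained by*
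$$\alpha_e=\frac{\tau_e}{hT_*}.$$
*Moreover,*
$$c\,\frac{\langle\delta\tau\rangle_2}{\sqrt{hH}}\le T_*\le C\,\frac{\langle\tau\rangle_3}{\sqrt{hH}}.\tag{7.1}$$

*(ii) The explicit choice*
$$\alpha_e=\frac{\tau_e}{\langle\tau\rangle_3}\sqrt{\frac Hh}\tag{7.2}$$
*gives $\mathcal T\le C\langle\tau\rangle_3/\sqrt{hH}$.*

*(iii) If all interfaces use the same parameter, then the infimum of $\mathcal T$ is $\asymp(\tau_{\max}\Lambda(\tau)/h)^{1/2}$. The particular value $\alpha=\sqrt{H/h}$ gives $\mathcal T\ge c\,\tau_{\max}/\sqrt{hH}$.*

*(iv) For all positive interface parameters and all $\theta\in(0,1]$, the synchronous iteration has $\mathcal T\ge c\,\tau_{\max}/\sqrt{hH}$.*

*Proof.* (i) By definition, $\alpha_e\ge\tau_e/(h\Theta)$ for every $e$. Since $\Lambda$ is monotone and homogeneous,
$$\Theta\ge\Lambda(\tau\alpha)\ge\Lambda(\tau^2)/(h\Theta).$$
Hence $\Theta\ge T_*$, with equality for the stated parameters. Lemma C.1(b) gives $T_*\ge c\tau_{\max}$, so these parameters satisfy $h\alpha_e\le C$, and (6.2) applies. The bounds (7.1) are Lemma C.1(c) with $\omega=\tau^2$.

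(ii) We have $\tau_e/(\alpha_eh)=\langle\tau\rangle_3/\sqrt{hH}$. Lemma C.1(c) bounds $\Lambda(\tau\alpha)$ by a constant multiple of the same number. There are at most $CH^{-3}$ interfaces, so $\tau_e\le CH^{-1}\langle\tau\rangle_3$. Thus $h\alpha_e\le C\sqrt{h/H}\le C$.

(iii) Now $\Theta=\max\{\alpha\Lambda(\tau),\tau_{\max}/(\alpha h)\}$, and the minimum is attained where the two terms agree. There $h\alpha\le C$ by Lemma C.1(b). The last assertion follows from the second term.

(iv) The argument in (i), with all delays equal to $\tau_{\max}$, gives $\Theta\ge\tau_{\max}(\Lambda(1)/h)^{1/2}$. Finally, $\Lambda(1)\ge c/H$ by Lemma C.1(c). ∎

Thus, with (7.2), the asynchronous methods are faster than every synchronous iteration (2.4) by a factor of at least $c\,\tau_{\max}/\langle\tau\rangle_3$. This factor is unbounded.

For example, take $d=3$ and $H=1/p$. Let all delays be one, except on the interfaces of one subdomain, where they equal $p$. Then $\langle\tau\rangle_3\asymp1$ and $\Lambda(\tau)\asymp1/H$. Table 7.1 lists the resulting orders.

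TABLE 7.1. *Execution time in units of $(hH)^{-1/2}$, with one slow processor among about $p^3$.*

| Iteration | Robin parameters | Order of the time |
|---|---|---|
| synchronous | any | at least $p$ |
| asynchronous | $\alpha=\sqrt{H/h}$ | at least $p$ |
| asynchronous | best common value | $\sqrt p$ |
| asynchronous | (7.2) | $1$ |

The same effect occurs when the processor times $m_i$ are independent samples from a fixed unbounded distribution with finite third moment, and $\tau_e=\max(m_i,m_j)$. Then $\langle\tau\rangle_3$ is bounded in probability, while $\tau_{\max}\to\infty$ as $N\to\infty$.

For equal delays and $H\asymp1/p$, formula (7.2) reads $\alpha H\asymp p^{-1}\sqrt{H/h}$. The exponent $-1$ is close to the value $-1.08$ fitted in [14] for the overlapping synchronous method.

## 8. Adding a coarse space

Coarse corrections for synchronous OS methods are analyzed in [7], and asynchronous two-level solvers are developed in [15]. In our framework, the coarse solver can be one more node of the graph.

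Let $V_H\subset V_h$ be a space such that each $v\in V_h$ has an approximation $v_H\in V_H$ with
$$\|v_H\|^2_{H^1(\Omega)}+H^{-2}\|v-v_H\|_\Omega^2\le C\|v\|_a^2.\tag{8.1}$$
This is the usual property of a nested coarse finite element space [24]. Constants may now depend on the one in (8.1). We modify the data of Section 2 as follows.

- Node $i\ge1$ has the unknowns $(w_i,g_i)\in V_h|_{\Omega_i}\times V_H|_{\Omega_i}$. Its form and load are the previous ones, evaluated at $w_i+g_i$.
- The interfaces $\Gamma_e$ use the traces of the $w_i$, with $\alpha=(hH)^{-1/2}$.
- A new node $0$ has the unknown $g_0\in V_H$, with zero form and zero load.
- A new edge $\{0,i\}$ carries the space $V_H|_{\Omega_i}$ with the $H^1(\Omega_i)$ inner product. Its two maps give $g_i$ and $g_0|_{\Omega_i}$.

The local problems are positive definite, and that of node $0$ is the coarse Galerkin problem for $-\nabla^2+1$. The space $\hat V$ is $V_h\times V_H$. A pair $(w,g)$ solves (2.2) exactly when $w+g$ is the finite element solution.

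**THEOREM 8.1.** *Assume (G1) and (8.1). Let $\tau_e\le\tau_f$ on the interfaces and $\tau_e\le\tau_c$ on the edges $\{0,i\}$. Then Theorem 5.1 holds for this two-level method with*
$$T=C\big(\tau_f\sqrt{H/h}+\tau_c\big).$$

*Proof.* For (T1), let $(w,g)\in\hat V$ and $v=w+g$. The pair $(v-v_H,v_H)$ differs from $(w,g)$ by an element of $\hat V_0$. By (G1) and (8.1),
$$\tau_f\,\alpha\sum_e\|v-v_H\|_{\Gamma_e}^2+\tau_c\|v_H\|^2_{H^1(\Omega)}\le C(\tau_f\,\alpha H+\tau_c)\|v\|_a^2.$$

For (T2), take $w'$ from Lemma C.1(a), and put $g_i'=g_i-g_0|_{\Omega_i}$ and $g_0'=0$. This element has the same jumps as the given one. Since $h\alpha\le C$, the left-hand side in (T2) is at most
$$Ch^{-1}\sum_e\|[w]_e\|^2_{\Gamma_e}+C\sum_i\|g_i'\|^2_{H^1(\Omega_i)}.$$
Hence (T2) holds with the constant $C(\tau_f/(\alpha h)+\tau_c)$. Finally, $\alpha H=1/(\alpha h)=\sqrt{H/h}$. ∎

The bound does not depend on the number of subdomains. It also keeps its order if a coarse solve takes $\sqrt{H/h}$ times as long as a subdomain solve.

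## 9. Conclusion

For two relaxed asynchronous OS methods on regular nonoverlapping decompositions with cross points, we have determined the execution time up to constants, as a function of the Robin parameters up to order $1/h$ and of the delays. The best parameters depend on the machine as well as on the mesh. When they are proportional to the local delays, the time is controlled by a mean of the delays instead of the largest one. Upper bounds of this kind remain open for overlapping subdomains, for the unrelaxed iteration, and for Method A with general distributions of the cycle times.

## Appendix A. Proof of Lemma 3.1

For $P\in Z^\perp$, let $\psi(P)$ minimize $\|v\|_a^2+|Bv|^2$ over all $v\in V$ with $[v]=P^-$. Let $\phi(P)$, taken in a fixed complement of $\hat V_0$ in $\hat V$, solve
$$a(\phi(P),v)=(P^+,\{v\}),\qquad v\in\hat V.$$
Both maps are well defined by (3.5), and both are linear. Write $\phi=\phi(P)$ and $\psi=\psi(P)$. By (T1), (T2), and $T\ge\tau_{\max}$,
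$$\max\{\|\phi\|_a,\,|P^+|\}\le\sqrt T\,|P^+|_{1/\tau},\qquad\big(\|\psi\|_a^2+|B\psi|^2\big)^{1/2}\le\sqrt T\,|P^-|_{1/\tau}.\tag{A.1}$$
Define
$$\beta(P,Q)=\tfrac12\big(P^+,\{\psi(Q)\}\big)-\tfrac12a\big(\phi(P),\psi(Q)\big),$$
and let $b$ be the symmetric part of $\beta$. Note that $|\{v\}|\le|Bv|/\sqrt2$ and $|P^+|_{1/\tau}^2+|P^-|_{1/\tau}^2=2|P|_{1/\tau}^2$. Hence (A.1) gives
$$|b(P,P)|\le T|P^+|_{1/\tau}|P^-|_{1/\tau}\le T|P|^2_{1/\tau}.$$

Now let $u=u(x)$ and $\rho=\rho(x)$. Taking $v=\psi$ in (3.2) gives
$$\tfrac12(P^-,x^-)=-a(u,\psi)-\tfrac12(\rho,B\psi).$$
By (3.1), $\frac12x^+=\{u\}-\frac14\rho^+$, and $u-\frac12\psi(\rho)$ belongs to $\hat V$. Using this element in the equation for $\phi$ gives
$$\tfrac12(P^+,x^+)=a(\phi,u)+\beta(P,\rho)-\tfrac14(P^+,\rho^+).$$
Adding the last two identities, we obtain
$$(P,x)-2b(P,\rho)=a(u,\phi-\psi)-\tfrac14(P^+,\rho^+)-\tfrac12(\rho,B\psi)-\beta(\rho,P).$$

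By (3.4), $\|\phi(\rho)\|_a\le2\|u\|_a$. Since $|\rho^+|\le\sqrt2|\rho|$, it follows that
$$|\beta(\rho,P)|\le\tfrac12|\rho||B\psi|+\|u\|_a\|\psi\|_a.$$
Therefore, by (A.1),
$$\begin{aligned}|(P,x)-2b(P,\rho)|&\le\big(2\|u\|_a\|\psi\|_a+|\rho||B\psi|\big)+\big(\|u\|_a\|\phi\|_a+\tfrac12|P^+||\rho|\big)\\&\le\sqrt T\,\Delta\,\big(|P^-|_{1/\tau}+|P^+|_{1/\tau}\big)\le2\sqrt T\,\Delta\,|P|_{1/\tau}.\qquad∎\end{aligned}$$

## Appendix B. Proof of Theorem 5.1 for Method A

The pair $(x,y)$ is a Markov jump process. Let $\mathcal L$ be its generator. The number of jumps up to a given time is Poisson distributed, and each jump applies one of finitely many linear maps. Hence Dynkin's formula is valid for quadratic functions. We allow any initial state $(x,y)$. Put $r=F(x)-y$ and $s=y-x$, so that $\rho=r+s$.

*The energy.* For $z\in Z$, let $\nu_{ij}$ have an atom of mass $2m_i$ at $y_{ij}-z_{ij}$ and an atom of mass $m_j$ at $x_{ij}-z_{ij}$. The total mass $M_{ij}=2m_i+m_j$ lies between $\tau_e$ and $3\tau_e$. Let $E_z$ be the energy (3.6). The shift by $z$ leaves $r$, $s$, and each $a_i(u_i,u_i)$ unchanged. For $z=0$, (4.1) and (3.3) give
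$$\mathcal LE_0=2\big(|y+r/2|^2-|y|^2\big)+|y|^2-|x|^2=-4\|u\|_a^2-\tfrac12|r|^2,$$
and by shifting, the same formula holds for every $E_z$.

Let $E=\min_zE_z$. At any state, $\mathcal LE\le\mathcal LE_z$ for the minimizing $z$. Thus $\bar E(t)=\mathbb EE(t)$ is nonincreasing, and
$$\mathbb E\int_0^\infty\big(4\|u\|_a^2+\tfrac12|r|^2\big)\le E(0).\tag{B.1}$$

*The term $s$.* Let $D_i=4a_i(u_i,u_i)+\sum_j|r_{ij}|^2$. This quantity changes only when $i$ ends a cycle. A prime denotes values after that event. We have $u_i'-u_i=u_i(s)$ and $r_{ij}'-r_{ij}/2=F_{ij}(s)$. Applying (3.3) to $s$ gives
$$\sum_j|s_{ji}|^2\le2D_i'+2D_i=2\mathcal L(m_iD_i)+4D_i.$$
Applying (3.3) to the shifted state gives $0\le\sum_im_iD_i\le2E$. By (B.1), $\mathbb E\int_0^\infty\sum_iD_i\le2E(0)$. Hence
$$\mathbb E\int_0^\infty|s|^2\le4E(0)+8E(0)=12E(0).\tag{B.2}$$

*The cross term.* For the minimizing $z$, the vector $P$ in (3.6) lies in $Z^\perp$. It equals $\Pi P^0$, where $P^0_{ij}=2m_iy_{ij}+m_jx_{ij}$ and $\Pi$ is the projection onto $Z^\perp$ that is orthogonal for the weights $1/M_{ij}$. In particular, $|\Pi\zeta|^2_{1/\tau}\le3|\zeta|^2_{1/\tau}$ for all $\zeta$.

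When $i$ ends a cycle, $P^0$ jumps by $m_i\zeta_i$. Here $\zeta_i$ has the components $r_{ij}$ on the outgoing links of $i$ and $s_{ji}$ on its incoming links. Since $\sum_i\zeta_i=\rho\in Z^\perp$,
$$\mathcal Lb(P,P)=2b(P,\rho)+\sum_im_i\,b(\Pi\zeta_i,\Pi\zeta_i).$$
By Lemma 3.1 and $m_i\le\tau_e$, the last sum has modulus at most $3T(|r|^2+|s|^2)$.

*Conclusion.* We have $S\le2T|s|^2$ and $\Delta^2\le4\|u\|_a^2+2|r|^2+2|s|^2$. Corollary 3.2, applied to the shifted state, gives
$$E\le2\mathcal Lb(P,P)+T\big(96\|u\|_a^2+54|r|^2+58|s|^2\big).$$
Integrate and use (B.1), (B.2), and $|b(P,P)|\le3TE$. This yields
$$\int_0^\infty\bar E\le(12+108+696)\,TE(0)=KTE(0).$$
By the Markov property, this estimate and (B.1) can be restarted at any time $t$. Also, $E\ge\underline\tau\operatorname{dist}(x,Z)^2$. This proves (5.1). Finally, $E(0)\le3d_0^2$ when $y=x=x^0$. ∎

## Appendix C. Finite element estimates

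**LEMMA C.1.** *In the setting of (2.1), the following hold.*

*(a) For each $v\in V$, there is $v'\in V$ with $[v']=[v]$ and*
$$\|v'\|_a^2+h^{-1}\sum_{(i,j)}\|v_i'\|^2_{\Gamma_{\{i,j\}}}\le Ch^{-1}\sum_e\|[v]_e\|_{\Gamma_e}^2.$$

*(b) Assume (G2). For each $e$, there is a nonzero $\sigma\in[V]$ that vanishes on all other interfaces and satisfies*
$$\Big|\int_{\Gamma_e}\sigma_e[v]_e\Big|\le Ch^{1/2}\|\sigma_e\|_{\Gamma_e}\|v\|_a\qquad\text{for all }v\in V.$$
*Moreover, $\Lambda(\omega)\ge ch\max_e\omega_e$.*

*(c) Assume (G1). Then $cH^{-1}\langle\delta^2\omega\rangle_1\le\Lambda(\omega)\le CH^{-1}\langle\omega\rangle_{3/2}$, and $\langle\delta^2\rangle_1\ge c$.*

*Proof.* (a) This is the usual nodal averaging estimate; cf. [17]. Let $\hat v\in V_h$ take, at each interior node, the value of one of the $v_i$ defined there. Put $v'=v-\hat v$. The elements around an interior node are bounded in number and are connected through faces containing that node. Hence each nodal value of $v_i'$ is a signed sum of boundedly many values of $[v]$ at the same node. By scaling, the left-hand side is at most $Ch^{d-2}$ times the sum of the squared nodal values of $[v]$. That product is bounded by the right-hand side.

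(b) Let $e=\{i,j\}$, and let $\varphi,\varphi'$ be the nodal basis functions of the two endpoints in (G2). Put
$$\sigma_e=\varphi\Big/\!\int_{\Gamma_e}\varphi\;-\;\varphi'\Big/\!\int_{\Gamma_e}\varphi'.$$
Take this function on $\Omega_i$ and zero on all other subdomains. By (G2), its jump is $\pm\sigma_e$ on $\Gamma_e$ and zero on all other interfaces. Thus $\sigma\in[V]$.

The integral $\int_{\Gamma_e}\sigma_ev_i$ is a difference of two convex combinations of nodal values of $v_i$. The nodes involved are joined by paths of at most three mesh edges in $\Gamma_e$. Hence the integral has modulus at most $Ch^{1-d/2}\|\nabla v_i\|_{\Omega_i}$, and the same holds for $v_j$. On the other hand, $h^{1/2}\|\sigma_e\|_{\Gamma_e}\ge ch^{1-d/2}$. This proves the first claim. The second follows by testing $\Lambda$ with $\varphi$.

(c) By (G1), each subdomain has boundedly many neighbors, and the number of interfaces is $\asymp H^{-d}$. Let $\bar\omega$ be the function equal to $\max_{e\ni i}\omega_e$ on $\Omega_i$. The trace inequality and Hölder's inequality give
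$$\sum_e\omega_e\|v\|^2_{\Gamma_e}\le CH^{-1}\|\bar\omega\|_{L^{3/2}(\Omega)}\|v\|^2_{L^6(\Omega)}+CH\max_e\omega_e\,\|\nabla v\|_\Omega^2.$$
Here $\|\bar\omega\|_{L^{3/2}(\Omega)}\le C\langle\omega\rangle_{3/2}$. Since $d\le3$, we also have $\max\omega_e\le CH^{-2}\langle\omega\rangle_{3/2}$ and $H_0^1(\Omega)\subset L^6(\Omega)$. The upper bound follows.

For the lower bound, let $v$ be the nodal interpolant of $\operatorname{dist}(\cdot,\partial\Omega)$. Then $\|v\|_a\le C$ and $v\ge\delta_e$ on $\Gamma_e$. Hence
$$\Lambda(\omega)\ge c\sum_e\omega_e\delta_e^2|\Gamma_e|\ge cH^{-1}\langle\delta^2\omega\rangle_1.$$

Finally, let $4R_0$ be the inradius of $\Omega$, so that $H\le R_0$. At least $cH^{-d}$ subdomains meet the ball of radius $R_0$ about the center of a largest inscribed ball. All their interfaces have $\delta_e\ge2R_0$. Thus $\langle\delta^2\rangle_1\ge c$. ∎

## REFERENCES

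[1] R. J. ANDERSON AND M. W. SPONG, *Bilateral control of teleoperators with time delay*, IEEE Trans. Automat. Control, 34 (1989), pp. 494–501.

[2] N. BASTIANELLO, R. CARLI, L. SCHENATO, AND M. TODESCATO, *Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence*, IEEE Trans. Automat. Control, 66 (2021), pp. 2620–2635.

[3] K. M. CHANDY AND J. MISRA, *Distributed simulation: a case study in design and verification of distributed programs*, IEEE Trans. Software Eng., 5 (1979), pp. 440–452.

[4] D. CHAZAN AND W. MIRANKER, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[5] F. COLLINO, S. GHANEMI, AND P. JOLY, *Domain decomposition method for harmonic wave propagation: a general presentation*, Comput. Methods Appl. Mech. Engrg., 184 (2000), pp. 171–211.

[6] P. L. COMBETTES AND J.-C. PESQUET, *Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping*, SIAM J. Optim., 25 (2015), pp. 1221–1248.

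[7] O. DUBOIS, M. J. GANDER, S. LOISEL, A. ST-CYR, AND D. B. SZYLD, *The optimized Schwarz method with a coarse grid correction*, SIAM J. Sci. Comput., 34 (2012), pp. A421–A458.

[8] M. EL HADDAD, J. C. GARAY, F. MAGOULÈS, AND D. B. SZYLD, *Synchronous and asynchronous optimized Schwarz methods for one-way subdivision of bounded domains*, Numer. Linear Algebra Appl., 27 (2020), Art. e2279.

[9] M. EVEN, R. BERTHIER, F. BACH, N. FLAMMARION, P. GAILLARD, H. HENDRIKX, L. MASSOULIÉ, AND A. TAYLOR, *A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip*, in Advances in Neural Information Processing Systems 34, 2021.

[10] M. EVEN, H. HENDRIKX, AND L. MASSOULIÉ, *Asynchronous speedup in decentralized optimization*, arXiv:2106.03585.

[11] A. FROMMER AND D. B. SZYLD, *On asynchronous iterations*, J. Comput. Appl. Math., 123 (2000), pp. 201–216.

[12] M. J. GANDER, *Optimized Schwarz methods*, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

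[13] M. J. GANDER AND K. SANTUGINI, *Cross-points in domain decomposition methods with a finite element discretization*, Electron. Trans. Numer. Anal., 45 (2016), pp. 219–240.

[14] J. C. GARAY, F. MAGOULÈS, AND D. B. SZYLD, *Synchronous and asynchronous optimized Schwarz methods for Poisson's equation in rectangular domains*, Electron. Trans. Numer. Anal., 55 (2022), pp. 744–791.

[15] C. GLUSA, E. G. BOMAN, E. CHOW, S. RAJAMANICKAM, AND D. B. SZYLD, *Scalable asynchronous domain decomposition solvers*, SIAM J. Sci. Comput., 42 (2020), pp. C384–C409.

[16] R. HANNAH AND W. YIN, *More iterations per second, same quality: why asynchronous algorithms may drastically outperform traditional ones*, arXiv:1708.05136.

[17] O. A. KARAKASHIAN AND F. PASCAL, *A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems*, SIAM J. Numer. Anal., 41 (2003), pp. 2374–2399.

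[18] V. KOMORNIK, *Exact Controllability and Stabilization: The Multiplier Method*, Masson, Paris, 1994.

[19] P.-L. LIONS, *On the Schwarz alternating method III: a variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990, pp. 202–223.

[20] S. H. LUI, *A Lions non-overlapping domain decomposition method for domains with an arbitrary interface*, IMA J. Numer. Anal., 29 (2009), pp. 332–349.

[21] F. MAGOULÈS, D. B. SZYLD, AND C. VENET, *Asynchronous optimized Schwarz methods with and without overlap*, Numer. Math., 137 (2017), pp. 199–227.

[22] C. PECHSTEIN, *A unified theory of non-overlapping Robin-Schwarz methods: continuous and discrete, including cross points*, arXiv:2204.03436.

[23] L. QIN AND X. XU, *On a parallel Robin-type nonoverlapping domain decomposition method*, SIAM J. Numer. Anal., 44 (2006), pp. 2539–2558.

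[24] A. TOSELLI AND O. B. WIDLUND, *Domain Decomposition Methods—Algorithms and Theory*, Springer, Berlin, 2005.

[25] C. VILLANI, *Hypocoercivity*, Mem. Amer. Math. Soc., 202 (2009), no. 950.

[26] F. WEI AND H. YANG, *Directed transmission method, a fully asynchronous and distributed algorithm to solve sparse linear system*, arXiv:0810.3783.

[27] J. ZHANG AND K. YOU, *AsySPA: an exact asynchronous algorithm for convex optimization over digraphs*, arXiv:1808.04118.
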